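\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cF}{\mathsf{F}}
\newcommand{\cM}{\mathsf{M}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bit}{\mathrm{bit}}

\title{Applying Analytic Fourier Integral Operators to High Accuracy\\
Is Equivalent to Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the cost of applying a Fourier integral operator grows
with the number of correct digits. The phase and amplitude are analytic, the
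grid has $N^d$ points, and the accuracy is $2^{-p}$ with $\log^2N\le p\le N$. We
prove that, up to logarithmic factors, the worst-case cost is that of
multiplying one $p^d\times p^d$ matrix by $(N/p)^d$ vectors to comparable
accuracy. This holds for arithmetic operations and for bit operations. The
upper bound is a butterfly algorithm whose dense blocks all come from
$O(\log N)$ matrices, a bounded number for each frequency corona. With current
bounds for matrix multiplication, it lowers the arithmetic cost of $\sqrt N$
digits in two dimensions from about $N^3$ to $N^{9/4+o(1)}$, and its exponent is
optimal for $p\ge N^{2/3}$. The matching lower bound uses a variable amplitude.
For constant amplitude and $d\ge2$ we prove separate upper and lower bounds,
which meet at $p=N$.
\end{abstract}

\section{Introduction}

We consider discrete Fourier integral operators (FIOs)
\begin{equation}\label{eq:L}
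(Lg)(x)=\sum_{\xi\in\Omega}K(x,\xi)g(\xi),\qquad
K(x,\xi)=a(x,\xi)\,\e(\Phi(x,\xi)),\qquad x\in X.
\end{equation}
Here $\e(t)=e^{2\pi\imath t}$, $X=[0,1)^d\cap N^{-1}\Z^d$,
$\Omega=[-N/2,N/2)^d\cap\Z^d$, and $g$ holds the Fourier coefficients of the
input. We write $|\cdot|$ for the largest modulus of an entry of a vector or
matrix. Fix $d\ge1$, $0<\rho\le 1/(4d)$ and $H\ge 3d$, and set
\[
U=\{x\in\CC^d:\operatorname{dist}(x,[0,1]^d)<\rho\},\qquad
\Gamma=\{\zeta\in\CC^d:|\zeta-\xi|<\rho|\xi|\text{ for some }\xi\in\R^d\}.
\]
The operator $L$ is called \emph{admissible} if
\begin{itemize}
\item the phase $\Phi$ is holomorphic on $U\times\Gamma$, real at real points,
positively homogeneous of degree one in $\zeta$, and bounded by $H|\zeta|$;
\item the amplitude $a$ is holomorphic on $U\times\Gamma$ and bounded by $H$;
\item at the singular frequency, $\Phi(x,0)=0$ and $|a(x,0)|\le H$.
\end{itemize}
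Any homogeneous phase that is real analytic for $\xi\ne0$ meets these
conditions for some $\rho$ and $H$.

At fixed accuracy, \eqref{eq:L} can be evaluated in $O(N^d\log N)$ operations.
Our subject is the cost of accuracy $2^{-p}$ when $p$ grows. Throughout, $N$ is
a sufficiently large power of two, logarithms have base two, and $p$ is an
integer with
\[
\log^2N\le p\le N.
\]
Positive constants $c,C$ depend only on $d,\rho,H$, and $\tO(\cdot)$ hides a
factor $(\log N)^C$. We put $[n]=\{0,\dots,n-1\}$ and write $\|\cdot\|$ for the
operator norm on $\ell^\infty$.

\subsection{Previous work}

Cand\`es, Demanet and Ying \cite{CDY} obtained quasi-linear complexity for FIOs
by combining the butterfly scheme \cite{MB,OWR} with polar coordinates and
Chebyshev interpolation. Li, Yang and Ying \cite{LYY} replaced the polar
coordinates by Cartesian coronas. In two dimensions they report the cost
$O(r^{3/2}N^2\log N)$, with separation rank $r=O(p^4)$. Sharper error analyses
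\cite{DFMPY,BBM} show that $\tO(p)$ nodes per dimension suffice. With leaves of
side about $p$, there are then about $(N/p)^d$ pairs of boxes on each level,
and the middle level applies a different dense matrix of order about $p^d$ to
each pair. The total is
\begin{equation}\label{eq:old}
\tO(N^dp^d).
\end{equation}
This is the best bound for admissible operators that we can extract from the
literature. As far as we know, butterfly factorizations \cite{LY}, separated
symbol expansions \cite{DY} and sparse Gabor representations \cite{CNR} do not
give a lower power of $p$.

A link with matrix multiplication is known in computer algebra. Van der Hoeven
\cite{vdH} reduced the product of two ordinary differential operators with
polynomial coefficients to a matrix product. Bostan, Chyzak and Le Roux
\cite{BCL} proved the converse, and unbalanced degrees were treated in
\cite{BBH}. These results concern the exact composition of two differential
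operators. They do not address the application of an oscillatory operator to
one vector.

Let $\omega(\alpha_1,\alpha_2,\alpha_3)$ be the exponent of multiplying an
$n^{\alpha_1}\times n^{\alpha_2}$ matrix by an
$n^{\alpha_2}\times n^{\alpha_3}$ matrix over $\CC$, and let
$\omega=\omega(1,1,1)$. The recent bound $\omega\le 9/4$ of \cite{OAI} was
extended in \cite[Corollary 1.2]{Uzn} and in \cite{ABZ} to
\begin{equation}\label{eq:rect}
\omega(1,k,1)=2\quad(0\le k\le\tfrac12),\qquad
\omega(1,k,1)\le 1+k+\frac1{4k}\quad(k\ge\tfrac12).
\end{equation}
We use these preprints only to make exponents explicit.

\subsection{Motivation}

The algorithm of \cite{LYY} gains much of its speed from the Cartesian grid, on
which all boxes can use the same interpolation matrices. Its dense blocks,
however, still vary from one pair of boxes to the next, because they sample the
kernel in different places. Can the boxes of a corona share their dense block
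as well? If they can, many small matrix-vector products merge into one matrix
product. Such batching is familiar from the fast multipole method \cite{CFR},
where it rests on the translation invariance of the kernel. A general FIO has
no such symmetry.

We show that analyticity can take its place. We also show that the resulting
matrix product cannot be avoided by any algorithm.

\subsection{Our contribution}

We measure the cost of applying a given matrix, so precomputation is free. A
\emph{linear circuit} consists of gates $(u,v)\mapsto\lambda u+\mu v$ with
arbitrary complex constants. The size of a circuit counts its inputs, gates and
outputs. Let $\cc_P(S)$ be the least size of a linear circuit whose matrix $S'$
satisfies $|S-S'|\le2^{-P}$. With $m=\lceil N/p\rceil^d$, define
\[
\cF(N,p)=\max_{L\text{ admissible}}\cc_p(L),\qquad
\cM(N,p;P)=\max_{T\in\CC^{p^d\times p^d},\ |T|\le1}\cc_P(T\otimes I_m).
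\]
Thus $\cM$ is the cost of multiplying one dense matrix by $m$ vectors.

We also count bit operations. Let $\cF^\bit(N,p)$ be the maximum, over
admissible $L$, of the least size of a Boolean circuit that computes $Lg$ with
error at most $2^{-p}$. The real and imaginary parts of $g$ are given as
multiples of $2^{-p}$ in $[-1,1]$. Let $\cM^\bit(N,p)$ be the corresponding
worst-case size for the \emph{exact} product of a given $p^d\times p^d$ matrix
with $m$ input vectors, all entries being $p$-bit integers.

\begin{theorem}\label{thm:main}
For $\log^2N\le p\le N$,
\begin{align}
\cF(N,p)&=\tO\big(\cM(N,p;Cp\log N)\big), &
\cF^\bit(N,p)&=\tO\big(\cM^\bit(N,p)\big),\label{eq:upper}\\
\cM(N,p;p/2)&=\tO\big(\cF(N,p)\big), &
\cM^\bit(N,p)&=\tO\big(\cF^\bit(N,p)\big).\label{eq:lower}
\end{align}
Moreover, $p^{2d}=\tO(\cF(N,p))$. The lower bounds hold even if the phase is
restricted to $\Phi=x\cdot\xi$.
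\end{theorem}

\begin{corollary}\label{cor:exp}
Fix $0<\beta\le1$ and let $p=\lceil N^\beta\rceil$. Then
$\cF(N,p)\le N^{d\,\omega(\beta,\beta,1-\beta)+o(1)}$. By \eqref{eq:rect},
\[
\cF(N,p)\le N^{d+\frac{d\beta^2}{4(1-\beta)}+o(1)}\quad(\beta\le\tfrac23),
\qquad
\cF(N,p)=N^{2d\beta+o(1)}\quad(\beta\ge\tfrac23).
\]
\end{corollary}

This improves the exponent $d+d\beta$ of \eqref{eq:old} for every $0<\beta<1$.
If $\omega=2$, then $\sqrt N$ digits cost $N^{d+o(1)}$ arithmetic operations.
For $\beta>1/2$ that cost is impossible, whatever the value of $\omega$.

The analysis in \cite{LYY} takes $a=1$. Let $\cF_1(N,p)$ be defined like
$\cF(N,p)$, with this restriction. The upper bounds above apply to $\cF_1$, and
we prove the following in addition.

\begin{theorem}\label{thm:pure}
Let $d\ge2$ and $\log^2N\le p\le N$.
\begin{enumerate}
\item[(i)] $\cF_1(N,p)=\tO(N^dp^{d-1})$.
\item[(ii)] Let $P\ge\log N$ be an integer and let $r$ be a power of two with
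$1\le r\le cp/P^2$. For any matrices $T_0,\dots,T_{r-1}$ of order $r^{d-1}$
with $|T_\mu|\le1$,
\[
\cc_P\Big(\bigoplus_{\mu\in[r]}T_\mu\otimes I_m\Big)=\tO\big(\cF_1(N,p)\big).
\]
\item[(iii)] $p^{2d-1}=\tO(\cF_1(N,p))$. In particular,
$\cF_1(N,N)=N^{2d-1+o(1)}$.
\end{enumerate}
\end{theorem}

The amplitude is usually regarded as the easy part of an FIO. At high accuracy
this is reversed. For $\beta>d/(d+1)$, the two theorems show that the worst
amplitude with the Fourier phase costs more, by a power of $N$, than any
admissible phase with $a=1$.

These results are asymptotic and give no gain at fixed accuracy. The algorithm
extrapolates, so it needs more than $p$ bits of working precision; this is
included in $\cF^\bit$. The hard operators depend on $N$ and $p$, although
$\rho$ and $H$ do not. Finally, the arithmetic reductions produce approximate
matrix products, and we do not claim that they bound the exact exponent
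$\omega$.

\subsection{Organization}

Section \ref{sec:fast} describes the linear maps whose cost is negligible.
Section \ref{sec:lr} constructs a low-rank approximation whose dense factor is
shared by many frequency boxes. Section \ref{sec:alg} builds the algorithm on
it and proves the upper bounds. Section \ref{sec:low} proves the lower bounds,
and Section \ref{sec:end} lists what remains open.

\section{Fast Matrices}\label{sec:fast}

An \emph{interpolation matrix} maps the values of a univariate polynomial of
degree less than $n$ at $n$ nodes to its values at a set of targets. We call a
matrix \emph{fast} if it is a product of $\tO(1)$ factors, each with $\tO(N^d)$
rows and columns and of one of two kinds:
\begin{enumerate}
\item[(a)] a matrix with $\tO(N^d)$ nonzero entries;
\item[(b)] a block diagonal matrix with $\tO(N^d/p)$ blocks, each an
interpolation matrix with $\tO(p)$ nodes and targets, or the transpose of one.
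\end{enumerate}
A fast matrix is \emph{tame} if the entries in (a) have modulus at most
$2^{\tO(p)}$, and the nodes and targets in (b) are dyadic rationals with
$O(\log N)$ bits. The FFT shows that the discrete Fourier transform on $X$ is
tame. Interpolation between tensor grids with $\tO(p)$ points per side, carried
out on $\tO((N/p)^d)$ data sets, is fast, since the coordinates can be treated
one at a time.

\begin{lemma}\label{lem:fast}
Each block in (b) has a linear circuit of size $\tO(p)$, and so each fast
matrix has one of size $\tO(N^d)$. A tame matrix can be applied to fixed-point
data of $\tO(p)$ bits, with any prescribed number $\tO(p)$ of correct
fractional bits, by a Boolean circuit of size $\tO(pN^d)$.
\end{lemma}

\begin{proof}
The interpolation matrix with nodes $z_i$ and targets $y_j$ is $W\Delta$, where
$W_{ji}=\prod_{k\ne i}(y_j-z_k)$ and $\Delta$ is diagonal with
$\Delta_{ii}=\prod_{k\ne i}(z_i-z_k)^{-1}$. To apply $W$ to $u$, form the
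polynomial $\sum_iu_i\prod_{k\ne i}(z-z_k)$ and evaluate it at the targets,
using the subproduct tree algorithms \cite[Chapter 10]{GG}. These divide only
by monic polynomials. With the polynomial multiplication of \cite{CK}, they
give a linear circuit of size $\tO(p)$ whose constants are integer polynomials
in the nodes and targets. Reversing the circuit applies $W^{T}$
\cite[Chapter 13]{BCS}.

In the tame case, rescale the nodes and targets to integers. Then $W$ is an
integer matrix with entries of $\tO(p)$ bits. We apply it, or its transpose,
exactly by running the circuit modulo a sufficiently large integer of $\tO(p)$
bits. Each gate costs $\tO(p)$ bit operations. There are $\tO(1)$ factors, each
of norm at most $2^{\tO(p)}$, so it suffices to round the other constants and
the intermediate vectors to $\tO(p)$ bits.
\end{proof}

Inputs count toward size, so $\cF,\cF_1,\cM\ge N^d$ and
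$\cF^\bit,\cM^\bit\ge pN^d$. The costs in Lemma \ref{lem:fast} are therefore
absorbed in all our reductions.

\section{Low-rank approximations}\label{sec:lr}

For a real cube $Q$, let $c_Q$ be its center and $w_Q$ its side, and let
$\widehat Q$ be the complex polydisc $|z-c_Q|\le3w_Q$. The following classical
estimate does not depend on where the nodes lie in the cube.

\begin{lemma}\label{lem:interp}
Let $Q$ be a closed cube of dimension at most $d$, and let $f$ be holomorphic
near $\widehat Q$. Interpolation on any tensor grid in $Q$ with $n$ points per
side approximates $f$ on $Q$ with error at most
$3^d2^{-n}\max_{\widehat Q}|f|$.
\end{lemma}

\begin{proof}
Let $\pi_k$ be the monic polynomial vanishing at the nodes of coordinate $k$.
Interpolation in $z$ multiplies the Cauchy kernel $\prod_k(\zeta_k-z_k)^{-1}$
by $\prod_k(1-\pi_k(z_k)/\pi_k(\zeta_k))$. For $z\in Q$ and $\zeta$ on the
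distinguished boundary of $\widehat Q$, we have
$|\pi_k(z_k)/\pi_k(\zeta_k)|\le(2/5)^n$ and $|\zeta_k-z_k|\ge\frac52w_Q$. The
multiplier is thus within $2^d2^{-n}$ of $1$, and Cauchy's formula contributes
a further factor of at most $(6/5)^d$.
\end{proof}

We use two kinds of grids, always with $n$ a power of two. For the first, round
the points $\frac12\cos\frac{(2i+1)\pi}{2n}$, $i\in[n]$, to the nearest
multiples $z_i$ of $1/(4n^3)$. The unrounded points have Lebesgue constant at
most $n$. By Markov's inequality, a polynomial $f$ of degree less than $n$
therefore satisfies $\max|f|\le n\max_i|f(z_i)|+\frac14\max|f|$ on
$[-\frac12,\frac12]$. Hence the $z_i$ are distinct and have Lebesgue constant
at most $2n$. We call $c_Q+w_Q\{z_i\}^d$ the \emph{Chebyshev grid} of order $n$
in $Q$. Its Lagrange polynomials $M^Q_t$ satisfy
$\sum_t|M_t^Q|\le(2n)^d$ on $Q$.

The second is the \emph{clustered grid} of a cube $A\subset[0,1]^d$ with
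$w_A\ge1/N$:
\[
y^A_t=c_A+\frac{t}{2nN},\qquad t\in[n]^d.
\]
All its points lie within $1/(2N)$ of $c_A$. By the product formula, its
Lagrange polynomials $Y_t^A$ satisfy $\sum_t|Y^A_t|\le(2nN)^{dn}$ on $A$.

We also need two estimates for the phase. If $x,x'$ are within $\rho/2$ of
$[0,1]^d$, then
\begin{align}
|\Phi(x,\zeta)-\Phi(x',\zeta)|&\le C|x-x'|\,|\zeta|, &&\zeta\in\Gamma,
\label{eq:ph1}\\
|\Phi(x,\xi)-\Phi(x',\xi)-\Phi(x,\xi')+\Phi(x',\xi')|
&\le C|x-x'|\,|\xi-\xi'|, &&\xi,\xi'\in\R^d.\label{eq:ph2}
\end{align}
The first is Cauchy's estimate in $x$. Applying Cauchy's estimate in $\zeta$ to
it bounds the gradient of $\Phi(x,\cdot)-\Phi(x',\cdot)$ by $C|x-x'|$ at every
real $\xi\ne0$. This function is continuous at $0$, so \eqref{eq:ph2} follows.

Let $b$ be the least power of two with $b\ge32/\rho$, and let $q\ge1$. Suppose
that $A\subset[0,1]^d$ and $B\subset\R^d$ are cubes with $w_A\le1/b$ and
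$w_Aw_B\le q$. Since $\Phi(c_A,\xi)-\Phi(c_A,c_B)$ is real, \eqref{eq:ph2}
gives a constant $C_0$ such that
\begin{equation}\label{eq:growth}
3^d\,|K(x,\xi)\e(-\Phi(x,c_B))|\le2^{C_0q},\qquad
x\in\widehat A,\quad\xi\in B\setminus\{0\}.
\end{equation}

\begin{theorem}\label{thm:core}
Let $A\subset[0,1]^d$ be a closed cube of side $1/b$, with clustered grid
$\{y_t^A\}$ of order $n$. Let $D\subset[-N/2,N/2]^d$ be a cube with
$|c_D|\ge bw_D/4$, with Chebyshev grid $\{\zeta_s^D\}$ of order $n'$. Define
the core matrix
\[
T^{AD}_{ts}=K(y^A_t,\zeta_s^D)\,\e(-\Phi(c_A,\zeta_s^D)).
\]
Then for every cube $B$ of side $q$, and all $x\in A$ and $\xi\in B\cap D$,
\begin{multline*}
\Big|K(x,\xi)\e(-\Phi(x,c_B))-\sum_{t,s}Y_t^A(x)\e(-\Phi(y_t^A,c_B))\;
T^{AD}_{ts}\;M_s^D(\xi)\e(\Phi(c_A,\xi))\Big|\\
\le2^{C_0q-n}+C(2nN)^{dn}2^{-n'}.
\end{multline*}
\end{theorem}

The matrix $T^{AD}$ does not depend on $B$, although $D$ may contain a constant
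fraction of all the boxes $B$.

\begin{proof}
Put $f(x)=K(x,\xi)\e(-\Phi(x,c_B))$. By \eqref{eq:growth} and Lemma
\ref{lem:interp},
\begin{equation}\label{eq:extrap}
\Big|f(x)-\sum_tY_t^A(x)f(y_t^A)\Big|\le2^{C_0q-n}.
\end{equation}
We can write $f(y^A_t)=\e(-\Phi(y_t^A,c_B))\,k_t(\xi)\,\e(\Phi(c_A,\xi))$,
where
\[
k_t(\zeta)=a(y_t^A,\zeta)\,\e\big(\Phi(y_t^A,\zeta)-\Phi(c_A,\zeta)\big).
\]
Since $3w_D\le12|c_D|/b<\rho|c_D|$, the polydisc $\widehat D$ lies in $\Gamma$,
and $|\zeta|\le N$ on it. Since $|y_t^A-c_A|\le1/(2N)$, estimate \eqref{eq:ph1}
shows that $|k_t|\le C$ on all of $\widehat D$. Lemma \ref{lem:interp} gives
\begin{equation}\label{eq:kt}
k_t(\xi)=\sum_sT^{AD}_{ts}M_s^D(\xi)+O(2^{-n'}).
\end{equation}
Insert this in \eqref{eq:extrap} and use the bound on $\sum_t|Y_t^A|$.
\end{proof}

\section{Shared-Core Butterfly Algorithm}\label{sec:alg}

Following \cite{LYY}, we split the frequencies into the coronas
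\[
[-N_j/2,N_j/2)^d\setminus[-N_j/4,N_j/4)^d,\qquad N_j=N/2^{j-1}\ge b.
\]
We cut corona $j$ into half-open cubes $D$ of side $N_j/b$. There are
$O(\log N)$ such cubes in all, and each satisfies $|c_D|\ge bw_D/4$. The
remaining $O(1)$ central frequencies are summed directly. We therefore describe
the algorithm for inputs $g$ that vanish there.

Let $q$ be the power of two with $p/4<q\le p/2$. Let $n$ be the least power of
two with $n\ge C_1p$, where $C_1$ is chosen below. Let $n'$ be the least power
of two with $n'\ge4dn\log N$. For large $N$ we have $2n\le N^2$, and hence
\begin{equation}\label{eq:slack}
C\,(n')^d(2nN)^{dn}2^{-n'}\le C\,(n')^dN^{-dn}\le2^{-n}.
\end{equation}

\subsection{Description of the algorithm}

The new part is the initialization. The recursion and termination are those of
the second half of the algorithms in \cite{CDY,LYY}, run here on a single tree
for all coronas.

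\begin{enumerate}
\item \emph{Preliminaries.} Partition $[0,1)^d$ and $[-N/2,N/2)^d$ dyadically.
For $0\le\ell\le\log(N/q)$, level $\ell$ consists of the $(bN/q)^d$ pairs
$(A,B)$ with $w_A=2^{-\ell}/b$ and $w_B=2^\ell q$. Let $\{x_u^A\}$ be the
Chebyshev grid of order $n$ in $A$. For each pair we compute approximations
$\delta_u^{AB}$ to $v^B(x_u^A)$, where
\[
v^B(x)=\e(-\Phi(x,c_B))\sum_{\xi\in B}K(x,\xi)g(\xi).
\]

\item \emph{Initialization.} For each pair $(A,B)$ of level $0$ and each $D$
that meets $B$, compute
\[
\mu_s^{ADB}=\sum_{\xi\in B\cap D}M_s^D(\xi)\e(\Phi(c_A,\xi))g(\xi),\qquad
\gamma^{ADB}=T^{AD}\mu^{ADB}.
\]
For fixed $A$ and $D$, all the vectors $\gamma^{ADB}$ come from one matrix
product. Then set
\[
\delta_u^{AB}=\sum_tY_t^A(x_u^A)\,\e(-\Phi(y_t^A,c_B))\sum_D\gamma_t^{ADB}.
\]

\item \emph{Recursion.} On each later level, let $A'$ be the parent of $A$ and
let $B'$ run over the children of $B$. Set
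\[
\delta_u^{AB}=\sum_{B'}\e\big(\Phi(x_u^A,c_{B'})-\Phi(x_u^A,c_B)\big)
\sum_tM_t^{A'}(x_u^A)\,\delta_t^{A'B'}.
\]

\item \emph{Termination.} On the last level $B$ is the root, so $c_B=0$ and
$v^B=Lg$ on $X$. For $x\in A\cap X$, return $\sum_uM_u^A(x)\delta_u^{AB}$.
\end{enumerate}

The operator enters only through $\tO(N^d+p^{2d})$ values of $a$ and
$\e(\pm\Phi)$ at real points.

\subsection{Error and complexity analysis}

Let $m_D\le(N/q)^d$ be the number of boxes $B$ of level $0$ that meet $D$.

\begin{theorem}\label{thm:fact}
For every admissible $L$ there are tame matrices $E,\cA,\cB$ of norm at most
$N^{Cp}$ such that
\[
\Big|L-E-\cA\Big(\bigoplus_{A,D}T^{AD}\otimes I_{m_D}\Big)\cB\Big|\le2^{-2p}.
\]
The direct sum has $O(\log N)$ terms. Each $T^{AD}$ has $O(p^d)$ rows,
$O((p\log N)^d)$ columns, and entries bounded by $H$.
\end{theorem}

\begin{proof}
Let $E$ consist of the central columns of $L$. Let $\cB$ map $g$ to the vectors
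$\mu^{ADB}$, and let $\cA$ map the vectors $\gamma^{ADB}$ to the output. These
two maps have $O(\log N)$ stages. Each stage copies, adds or modulates entries,
or performs $\tO((N/p)^d)$ tensor interpolations or their transposes. All grids
have $\tO(p)$ points per side, and their coordinates are dyadic with
$O(\log N)$ bits. So the maps are tame. The extrapolation from the clustered
grids has norm at most $(2nN)^{dn}$, and each other stage has norm at most
$N^C$. This proves the norm bound.

To bound the entries of the error, let $\sum_\xi|g(\xi)|\le1$ and put
$\varepsilon=2^{C_0q-n+1}$. Let $\varepsilon_\ell$ be the maximum of
$|\delta^{AB}_u-v^B(x^A_u)|$ on level $\ell$. Theorem \ref{thm:core} and
\eqref{eq:slack} give $\varepsilon_0\le\varepsilon$. For every pair $(A,B)$,
\eqref{eq:growth} and Lemma \ref{lem:interp} show that $v^B$ is within
$\varepsilon$ of its interpolant on $A$. Since
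$v^B(x)=\sum_{B'}\e(\Phi(x,c_{B'})-\Phi(x,c_B))v^{B'}(x)$, we obtain
\[
\varepsilon_\ell\le2^d\big((2n)^d\varepsilon_{\ell-1}+\varepsilon\big).
\]
The termination step obeys the same estimate. The final error is therefore at
most
\[
\big(2(4n)^d\big)^{\log N+1}\varepsilon\le2^{C_2\log^2N}\varepsilon.
\]
Here $C_2$ depends only on $d$, because $n\le N^2$. Since $\log^2N\le p$, the
choice $C_1=C_0+C_2+3$ makes the error at most $2^{-2p}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Cut each $T^{AD}/H$ into blocks of order $p^d$, and group its $m_D\le4^dm$
input vectors into batches of $m$, padding with zeros. The middle factor in
Theorem \ref{thm:fact} then reduces to $\tO(1)$ products of the form
$T\otimes I_m$ and $\tO(N^d)$ additions and scalings. The outer factors have
norm at most $N^{Cp}$, and all dimensions are at most $N^C$. So it suffices to
compute these products with entrywise error $N^{-C'p}$, for a large constant
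$C'$. Lemma \ref{lem:fast} covers the outer factors and gives the arithmetic
bound.

For the bit bound, the error in Theorem \ref{thm:fact} changes $Lg$ by at most
$2N^d2^{-2p}\le2^{-p-1}$. Round $\cB g$ and the core matrices to fixed-point
numbers of $\tO(p)$ bits. Split their real and imaginary parts into $\tO(1)$
integers of $p$ bits each. The middle factor then costs $\tO(1)$ exact integer
products and $\tO(pN^d)$ further bit operations. Lemma \ref{lem:fast} again
covers the rest.
\end{proof}

\subsection{Constant amplitude}

When $a=1$, homogeneity gives another way to compute the vectors
$\gamma^{ADB}$.

\begin{proof}[Proof of Theorem \ref{thm:pure}(i)]
Fix $A$ and $D$. After relabeling, the last coordinate of $c_D$ has the largest
modulus. Let $\sigma$ be its sign, and write $\xi\in D$ as
$\lambda(\theta,\sigma)$ with $0<\lambda\le N$ and $\theta\in\R^{d-1}$. Since
$|\xi-c_D|\le2|c_D|/b$, the point $\theta$ lies in a cube $\Theta$ of side
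$10/b$, centered at the value for $c_D$. Since $30/b<\rho$, the function
\[
\phi_t(\theta)=\Phi(y_t^A,(\theta,\sigma))-\Phi(c_A,(\theta,\sigma))
\]
is holomorphic near $\widehat\Theta$. By \eqref{eq:ph1} it is bounded by $C/N$
there, so it maps $\Theta$ into $J=[-C/N,C/N]$. By homogeneity,
$k_t(\xi)=\e(\lambda\phi_t(\theta))$.

Let $\{\theta_s\}$ and $\{\tau_i\}$ be the Chebyshev grids of order $n'$ in
$\Theta$ and $J$. Apply Lemma \ref{lem:interp} first to
$\theta\mapsto\e(\lambda\phi_t(\theta))$ and then to
$\tau\mapsto\e(\lambda\tau)$. Both are bounded by a constant on the relevant
polydisc, so
\[
k_t(\xi)=\sum_{s,i}M_i^J(\phi_t(\theta_s))\,\e(\lambda\tau_i)\,
M_s^\Theta(\theta)+O\big((n')^d2^{-n'}\big).
\]
By \eqref{eq:slack}, this expansion may replace \eqref{eq:kt} without changing
the error analysis.

We sum it against $\e(\Phi(c_A,\xi))g(\xi)$ over $B\cap D$ in three steps.
Summing directly over the first $d-1$ coordinates of $\xi$, for all
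$(s,\lambda)$, costs $\tO(p^{2d-1})$. Summing directly over $\lambda$, for all
$(s,i)$, costs $\tO(p^{d+1})$, and $d+1\le2d-1$. For each $s$, the sum over $i$
is a univariate interpolation to the $n^d$ targets $\phi_t(\theta_s)$. Taking
$n$ targets at a time, it costs $\tO(p^d)$ by Lemma \ref{lem:fast}. There are
$\tO(p^{d-1})$ values of $s$. Thus each of the $\tO((N/p)^d)$ triples $(A,D,B)$
costs $\tO(p^{2d-1})$.
\end{proof}

\section{Lower bounds}\label{sec:low}

\subsection{Many products from one vector}

As in \cite{vdH,BCL}, we store a matrix as a finite section of an operator with
polynomial coefficients. The next lemma shows that a single application of the
operator multiplies this section by $m$ independent vectors. Let
$\Omega_+=\Omega\cap[1,N/2)^d$.

\begin{lemma}\label{lem:lift}
Let $z\in\Z^d$, and let $r,k\ge1$ be integers with $n_0:=3r+k\le p/8$. For
$j\in\Z^d$ with $|j|<r$, let $c_j$ be a polynomial of degree at most $k$ in
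each variable. Define
\begin{align*}
R(x,\xi)&=\e(x\cdot\xi)\sum_{j}\e(j\cdot x)c_j(\xi), &&x\in X,\ \xi\in\Omega_+,\\
S_{i'i}&=c_{i'-i}(z+i), &&i,i'\in[r]^d.
\end{align*}
Then $S\otimes I_m=\cA R\cB$, where $\cA$ and $\cB$ are fast, do not depend on
the $c_j$, and have norm at most $(N+|z|)^{Cn_0}$. If $z=0$, they are tame.
\end{lemma}

\begin{proof}
Let $s=\lceil N/p\rceil$. Index the $m$ input vectors $v_\nu$ by
$\nu\in(\Z/s\Z)^d$, and extend each by zero from $[r]^d$ to $\Z^d$. Let $G_\nu$
be the polynomial of degree less than $3r$ in each variable with
\[
G_\nu(z+i)=v_{\nu-i}(i),\qquad i\in[-r,2r)^d\cap\Z^d.
\]
The map $\cB$ produces the vector $g(\xi)=G_{\xi\bmod s}(\xi)$,
$\xi\in\Omega_+$.

We have $r\le N/24$ and $n_0s\le N/4$. The frequencies of the trigonometric
polynomial $Rg$ lie in $(-r,N/2+r)^d$, so they are distinct modulo $N$. One FFT
therefore recovers its coefficients
\[
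h(\eta)=\sum_jc_j(\eta-j)g(\eta-j).
\]
For integer $\eta\in[r,r+n_0s)^d$, all the points $\eta-j$ lie in $\Omega_+$.
For these $\eta$ we get $h(\eta)=F_{\eta\bmod s}(\eta)$, where
\[
F_\nu(\zeta)=\sum_jc_j(\zeta-j)G_{\nu-j}(\zeta-j).
\]
Each $F_\nu$ has degree less than $n_0$ in each variable and is now known on a
tensor grid with $n_0$ points per side. Interpolation gives its value at
$z+i'$ for every $i'\in[r]^d$. Put $i=i'-j$, which lies in $[-r,2r)^d$. Then
$G_{\nu-j}(z+i)=v_{\nu-i'}(i)$, and the subscript on the right does not depend
on $j$. Hence
\[
F_\nu(z+i')=\sum_{i\in[r]^d}c_{i'-i}(z+i)\,v_{\nu-i'}(i)=(Sv_{\nu-i'})(i').
\]
After a permutation, these are all the entries of all the products $Sv_\nu$.
This defines $\cA$.

Apart from the FFT and reindexing, each of $\cA$ and $\cB$ consists of $m$
tensor interpolations with at most $p$ points per side. The nodes and targets
are integers of modulus at most $N+|z|$. The product formula for Lagrange
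polynomials gives the norm bound.
\end{proof}

To turn $R$ into an admissible operator, we use
\begin{equation}\label{eq:cone}
\operatorname{Re}(\zeta\cdot\zeta)\ge|\zeta|^2/4,\qquad\zeta\in\Gamma.
\end{equation}
Indeed, $\|\zeta-\xi\|_2\le\frac14\|\xi\|_2$ for some real $\xi$, because
$\rho\le1/(4d)$. It follows that
$\operatorname{Re}(\zeta\cdot\zeta)\ge\frac12\|\xi\|_2^2$ and
$|\zeta|\le\frac54\|\xi\|_2$.

The unconditional bounds will follow from a standard count.

\begin{lemma}\label{lem:count}
Fix $\kappa$ positions in a matrix of given shape. Suppose that every pattern
of strict signs occurs as the signs of the real parts at these positions, for
some linear circuit of size at most $s$. Then $\kappa=O(s\log s)$.
\end{lemma}

\begin{proof}
We have $\kappa\le s^2$ and may assume $\kappa\ge4s$. There are
$2^{O(s\log s)}$ ways to wire the circuit. For each wiring, the real parts are
polynomials of degree at most $s$ in $4s$ real parameters. By Warren's theorem
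\cite{War}, $\kappa\ge v$ real polynomials of degree at most $s$ in $v$
variables have at most $(4es\kappa/v)^v$ patterns of strict signs. Thus
$2^\kappa\le2^{O(s\log s)}$.
\end{proof}

\subsection{Variable amplitude}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Let $r=\lfloor cp/\log N\rfloor$ for a small constant $c$. The constants $C$
below do not depend on $c$. Let $T$ be a matrix indexed by $[r]^d$ with
$|T|\le1$. Let $c_j$ be the polynomial of degree less than $r$ in each variable
with
\[
c_j(i)=T_{i+j,i},\qquad i\in[r]^d,
\]
where entries with an index out of range are zero. Lemma \ref{lem:lift} applies
with $z=0$ and $k=r$, and it has $S=T$. Define
\[
\Phi(x,\zeta)=x\cdot\zeta,\qquad
a(x,\zeta)=\sigma\,(1+\zeta\cdot\zeta)^{-dr}\sum_j\e(j\cdot x)c_j(\zeta).
\]
The Lagrange formula gives $|c_j(\zeta)|\le r^d(|\zeta|+r)^{dr}$. On
$\Gamma\cup\{0\}$ we have $|\zeta|+r\le2r|1+\zeta\cdot\zeta|$ by
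\eqref{eq:cone}, and on $U$ we have $|\e(j\cdot x)|\le e^{2r}$. So the operator
$L$ is admissible for $\sigma=N^{-Cr}$.

The matrix $R$ is obtained from $L$ by keeping the columns in $\Omega_+$ and
scaling them by factors of at most $N^{Cr}$. We thus have the exact identity
\begin{equation}\label{eq:exact}
T\otimes I_m=\cA L\cB',\qquad\|\cA\|,\|\cB'\|\le N^{Cr},
\end{equation}
with $\cA$ and $\cB'$ tame. An entrywise error $2^{-p}$ in $L$ causes an error
of at most $N^{Cr}2^{-p}$ in this product. That is at most $2^{-p/2}$ if $c$ is
small. A matrix of order $p^d$ splits into $\tO(1)$ blocks of order $r^d$, so
$\cM(N,p;p/2)=\tO(\cF(N,p))$. Lemma \ref{lem:count}, applied to matrices with
entries $\pm1$, now gives $p^{2d}=\tO(\cF(N,p))$.

For the bit bound, first let $T$ and the input $v$ have integer entries of $r$
bits, and use \eqref{eq:exact} for $2^{-r}T$. Compute $\cB'v$, scale it by
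$N^{-Cr}$ so that its entries have modulus at most $1$, and round it to $p$
bits. Apply the Boolean circuit for $L$, apply $\cA$, and undo the scalings.
The error is at most $N^{Cr}2^{-p}<1/2$ if $c$ is small, so rounding gives the
exact integer product. Splitting into blocks, and splitting $p$-bit integers
into $O(\log N)$ pieces, reduces the general product to $\tO(1)$ such products.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Matrix multiplication exponents are approached by bilinear algorithms
\cite[Chapter 15]{BCS}, and fixing one factor turns such an algorithm into an
exact linear circuit. The first claim follows from \eqref{eq:upper}. By
homogeneity and symmetry,
$\omega(\beta,\beta,1-\beta)=\beta\,\omega(1,k,1)$ with $k=(1-\beta)/\beta$.
Substituting \eqref{eq:rect} gives the two upper bounds. The matching lower
bound for $\beta\ge2/3$ is $p^{2d}=\tO(\cF(N,p))$.
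\end{proof}

\subsection{Constant amplitude}

When $a=1$ we store the matrices in a small perturbation of the phase, so the
polynomials $c_j$ must be homogeneous. We take the section in Lemma
\ref{lem:lift} far out along the last axis, where rays from the origin are
nearly parallel. Trading accuracy for a large parameter in this way is in the
spirit of approximate bilinear algorithms \cite{Bini}.

\begin{proof}[Proof of Theorem \ref{thm:pure}(ii) and (iii)]
Again, the constants $C$ do not depend on the small constant $c$. Write the
elements of $[r]^d$ as $(u,l)$ with $u\in[r]^{d-1}$. Define
\[
V^{(l)}=\frac1r\sum_{\mu\in[r]}\e(l\mu/r)\,T_\mu,\qquad
V_{(u',l'),(u,l)}=V^{(l'-l)}_{u'u}.
\]
Then $|V|\le1$. Conjugation by the discrete Fourier transform in $l$ turns $V$
into $\bigoplus_\mu T_\mu$, and it enlarges entrywise errors by a factor of at
most $r$. It therefore suffices to approximate $V\otimes I_m$ with error
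$2^{-P}/r$.

\emph{The polynomials.} Put
\[
\varepsilon=2^{-10dP},\qquad Z=2^{20dP},\qquad\kappa=r(10dP+1),\qquad
k=2\kappa(d-1).
\]
If $c$ is small, then $3r+k\le p/8$, and so $r,\kappa,k\le N\le2^P$. With
$\mathcal T_\kappa$ the Chebyshev polynomial, let
\[
\chi(t)=\frac{\mathcal T_\kappa\big(1+2(1-t^2)/r^2\big)}
{\mathcal T_\kappa(1+2/r^2)}.
\]
This polynomial has degree $2\kappa$ and satisfies $\chi(0)=1$. On $[-r,r]$ we
have $|\chi|\le1$, and hence $|\chi'|\le4\kappa^2/r$ by Markov's inequality.
For $1\le|t|\le r$ we have $|\chi(t)|\le2(1+2/r)^{-\kappa}\le\varepsilon$. For
$j=(j',j_d)$ with $|j|<r$, set
\[
c_j(\zeta)=\Big(\frac{\zeta_d}{Z}\Big)^k\sum_{w\in[r]^{d-1}}
V^{(j_d)}_{w+j',w}\prod_{\alpha=1}^{d-1}
\chi\Big(\frac{Z\zeta_\alpha}{\zeta_d}-w_\alpha\Big),
\]
where entries out of range are zero. This is a homogeneous polynomial of degree
$k$. The coefficients of $\chi$ have absolute sum at most $C^\kappa$, and
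$w_\alpha\le Z$. Expanding the product therefore gives
$|c_j(\zeta)|\le C^k|\zeta|^k$.

Apply Lemma \ref{lem:lift} with $z=(0,\dots,0,Z)$. At $\zeta=z+(u,l)$, the
argument of $\chi$ is $u_\alpha/(1+l/Z)-w_\alpha$. It lies in $[-r,r]$ and is
within $r^2/Z$ of the integer $u_\alpha-w_\alpha$. Since
$4d\kappa^2r/Z\le\varepsilon$, the product over $\alpha$ is within
$2\varepsilon$ of $1$ if $w=u$, and within $2\varepsilon$ of $0$ otherwise. The
prefactor $(1+l/Z)^k$ is within $2kr/Z\le\varepsilon$ of $1$. Consequently
\begin{equation}\label{eq:SV}
|S-V|\le5r^{d-1}\varepsilon\le2^{-P-1}/r.
\end{equation}

\emph{The phases.} Using the principal branch, define
\[
\psi(x,\zeta)=\sigma\,(\zeta\cdot\zeta)^{(1-k)/2}\sum_j\e(j\cdot x)c_j(\zeta).
\]
By \eqref{eq:cone}, $\psi$ is holomorphic on $U\times\Gamma$. It is homogeneous
of degree one, and $|\psi|\le|\zeta|$ for $\sigma=2^{-Ck}$. Let
$\psi^*(x,\zeta)=\overline{\psi(\bar x,\bar\zeta)}$. The functions
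$\psi_1=(\psi+\psi^*)/2$ and $\psi_2=(\psi-\psi^*)/(2\imath)$ have the same
three properties, are real at real points, and satisfy
$\psi=\psi_1+\imath\psi_2$.

Put $\tau=2^{-p/2}$. Let $L_0,L_1,L_2$ be the operators with $a=1$ and phases
\[
x\cdot\xi,\qquad x\cdot\xi+\tau\psi_1,\qquad x\cdot\xi+\tau\psi_2.
\]
They are admissible, and $L_0$ is an FFT. By Taylor's formula, the entries of
\[
\frac{(L_1-L_0)+\imath(L_2-L_0)}{2\pi\imath\tau}
\]
are $\e(x\cdot\xi)\psi(x,\xi)+O(N^22^{-p/2})$. This remains true if $L_1$ and
$L_2$ are replaced by approximations with entrywise error $2^{-p}$. Scaling the
columns in $\Omega_+$ by $\sigma^{-1}(\xi\cdot\xi)^{(k-1)/2}\le N^{Ck}$ gives
an approximation of $R$. The maps of Lemma \ref{lem:lift} have norm at most
$(N+Z)^{Ck}\le2^{CrP^2}$. We obtain a circuit of size $2\cF_1(N,p)+\tO(N^d)$
that computes $S\otimes I_m$ with error at most $2^{CrP^2-p/2}$. Since
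$rP^2\le cp$, this is at most $2^{-P-1}/r$ for small $c$. Together with
\eqref{eq:SV}, this proves (ii).

For (iii), take $P=\log N$. If $cp<P^2$, the bound is trivial. Otherwise take
the largest allowed $r$ and apply Lemma \ref{lem:count} to the $r^{2d-1}$
entries of the matrices $T_\mu$. The statement for $p=N$ then follows from (i).
\end{proof}

For example, take $d=2$, $p=\lceil N^{2/3}\rceil$ and $P=\log^2N$. Suppose that
all admissible planar operators with $a=1$ could be applied to this accuracy in
$N^{2+o(1)}$ operations. Then, for some $r=N^{2/3-o(1)}$, we could compute $r$
unrelated $r\times r$ matrix products with superpolynomially small error in
$r^{2+o(1)}$ operations each.

\section{Conclusion}\label{sec:end}

For an analytic FIO, the dense blocks of the butterfly algorithm can be drawn
from a bounded number of core matrices per corona. This reduces the operator to
a few rectangular matrix products. Conversely, one application of an FIO to one
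vector can perform such a product. Up to logarithmic factors, the worst-case
price of high accuracy is therefore the price of matrix multiplication.

Three questions remain open. For $a=1$ and $p=N^\beta$ with $0<\beta<1$, our
bounds do not determine the exponent. We do not know whether multiplying
matrices to polynomially many digits has the same exponent as multiplying them
exactly. Finally, it would be useful to share the core matrices without
extrapolation, since that could make the method practical in floating-point
arithmetic.

\begin{thebibliography}{99}

\bibitem{ABZ} A.~Amanov, M.~van den Berg, and J.~Zuiddam. Multiplying matrices
via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem{BBH} A.~Benoit, A.~Bostan, and J.~van der Hoeven. Quasi-optimal
multiplication of linear differential operators. In \emph{Proc. FOCS}, 2012.
arXiv:1208.3639.

\bibitem{Bini} D.~Bini. Relations between exact and approximate bilinear
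algorithms. Applications. \emph{Calcolo}, 17, 1980.

\bibitem{BBM} S.~B\"orm, C.~B\"orst, and J.~M. Melenk. An analysis of a
butterfly algorithm. \emph{Comput. Math. Appl.}, 74, 2017. arXiv:1703.01941.

\bibitem{BCL} A.~Bostan, F.~Chyzak, and N.~Le Roux. Products of ordinary
differential operators by evaluation and interpolation. In \emph{Proc. ISSAC},
2008. arXiv:0804.2181.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{CDY} E.~Cand\`es, L.~Demanet, and L.~Ying. A fast butterfly algorithm
for the computation of Fourier integral operators. \emph{Multiscale Model.
Simul.}, 7, 2009. arXiv:0809.0719.

\bibitem{CK} D.~G. Cantor and E.~Kaltofen. On fast multiplication of
polynomials over arbitrary algebras. \emph{Acta Inform.}, 28, 1991.

\bibitem{CNR} E.~Cordero, F.~Nicola, and L.~Rodino. Exponentially sparse
representations of Fourier integral operators. \emph{Rev. Mat. Iberoam.}, 31,
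2015. arXiv:1301.1599.

\bibitem{CFR} O.~Coulaud, P.~Fortin, and J.~Roman. High performance BLAS
formulation of the multipole-to-local operator in the fast multipole method.
\emph{J. Comput. Phys.}, 227, 2008.

\bibitem{DFMPY} L.~Demanet, M.~Ferrara, N.~Maxwell, J.~Poulson, and L.~Ying. A
butterfly algorithm for synthetic aperture radar imaging. \emph{SIAM J. Imaging
Sci.}, 5, 2012.

\bibitem{DY} L.~Demanet and L.~Ying. Discrete symbol calculus. \emph{SIAM
Rev.}, 53, 2011.

\bibitem{GG} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}.
Cambridge University Press, second edition, 2003.

\bibitem{vdH} J.~van der Hoeven. FFT-like multiplication of linear differential
operators. \emph{J. Symbolic Comput.}, 33, 2002.

\bibitem{LY} Y.~Li and H.~Yang. Interpolative butterfly factorization.
\emph{SIAM J. Sci. Comput.}, 39, 2017. arXiv:1605.03616.

\bibitem{LYY} Y.~Li, H.~Yang, and L.~Ying. A multiscale butterfly algorithm for
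multidimensional Fourier integral operators. \emph{Multiscale Model. Simul.},
13, 2015. arXiv:1411.7418.

\bibitem{MB} E.~Michielssen and A.~Boag. A multilevel matrix decomposition
algorithm for analyzing scattering from large structures. \emph{IEEE Trans.
Antennas Propag.}, 44, 1996.

\bibitem{OWR} M.~O'Neil, F.~Woolfe, and V.~Rokhlin. An algorithm for the rapid
evaluation of special function transforms. \emph{Appl. Comput. Harmon. Anal.},
28, 2010.

\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication
exponent. Preprint, \texttt{github.com/openai/math}, October 2026.

\bibitem{Uzn} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial
products. arXiv:2610.10494, 2026.

\bibitem{War} H.~E. Warren. Lower bounds for approximation by nonlinear
manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\end{thebibliography}

\end{document}
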